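# The Limiting Risk of Weak Features Learning: A Unified Characterization for Discrete and Continuous Weak Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak features learning (WFL), some variables are seen only through missing, noisy, or ambiguous observations. Existing analyses give sufficient conditions for particular algorithms to be consistent. This paper determines what the best algorithm achieves. For every model class, and every observation mechanism and bounded loss satisfying a compactness condition, we prove that the distribution-free minimax risk converges to an explicit combinatorial value. This value is the largest Bayes risk of a family of mixtures that produce the same observations and whose supports the class shatters on common, arbitrarily long sequences. No identifiability is assumed, and the weak features need not be learnable. The formula yields a necessary and sufficient condition for uniform consistency that covers discrete and continuous weak features together. We also derive convergence rates for finite problems, and the exact limit of the excess risk when the data distribution is arbitrary.

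## 1. Introduction

Many variables are recorded imperfectly: a value is missing, perturbed by noise, or known only to lie in some set. Sugiyama & Uchida (2025a;b) call such variables weak features (WFs). In WFL, a feature estimation model $\boldsymbol g$ predicts the exact values of the WFs from the ordinary features, and a label prediction model $f$ uses these estimates.

A central question of that work is when consistency can be guaranteed. Its sufficient conditions require that every WF can be estimated consistently and that continuous WFs have finite precision. They do not say what is necessary, or how much error remains when consistency fails.

Two obstacles are familiar. The class may be too rich, which VC theory describes. The observations may fail to identify the target, which the theory of partial identification describes. However, these obstacles cannot be checked separately. Suppose that two binary WFs are never observed together, and that we want to know whether they always agree or always disagree. There are only two possible answers, and the four values of the pair have four different observation laws. Yet if the pair can vary freely with the ordinary features, an even mixture of $00$ and $11$ looks exactly like an even mixture of $01$ and $10$.

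We show that this phenomenon, together with its two familiar special cases, accounts for all of the risk that remains as the sample grows. Our contributions are as follows.

1. We introduce the *confusion dimension*, which combines shattering with the convex geometry of the observation mechanism (Section 3).
2. We prove that it determines the exact limit of the minimax risk (Section 4.2).
3. For finite problems, we show that the limit takes one of finitely many values and is approached at a polynomial rate. For classification, the risk is either always at least $1/2$ or $O(\log n/n)$ (Section 4.3).
4. For arbitrary data distributions, we determine the limiting excess risk of the WFL objective under every weakly continuous observation mechanism (Section 4.4).

## 2. Related work

### 2.1. Characterizations in Ordinary Supervised Learning

Learnability is characterized by the VC dimension for binary labels (Blumer et al., 1989), by the Natarajan dimension for finitely many labels (Natarajan, 1989), and by fat-shattering for noisy regression (Bartlett et al., 1996; Alon et al., 1997). Alon et al. (2021) treat partial concepts.

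Two results anticipate features of our formula. Hu & Peale (2023) characterize binary comparative learning by the sets that two classes both shatter. Bressan et al. (2025) show that cost-sensitive boosting is governed by the values of finitely many games. In these works the learner observes the quantity to be predicted, possibly with noise.

### 2.2. WFL and Weak Supervision

Sugiyama & Uchida (2025a;b) prove error bounds and consistency for sequential and iterative WFL. Liu & Dietterich (2014) and Wang et al. (2020) give sufficient conditions for learning from ambiguous or indirect labels. Since WFs are available only during training, they are also a form of privileged information (Vapnik & Vashist, 2009).

Optimizing against all distributions that produce the same observations is the idea behind the value of a game with imperfect monitoring (Rustichini, 1999) and behind minimax regret with missing outcomes (Manski, 2007). Those results do not address the complexity of a model class. To our knowledge, no earlier result characterizes learnability for a general class and a general observation mechanism.

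### 2.3. Sources of the Techniques

We use the leave-one-out principle of Haussler et al. (1994) and the idea of conditioning on a few hidden coordinates (Montanari, 2008; Raghavendra & Tan, 2012). Lemma 4.1 adapts the disambiguation argument of Alon et al. (2021) to larger alphabets. Our approximate shattering is related to the independence tuples of Kerr & Li (2007).

## 3. Formulation

### 3.1. Formulation of WFL through States

Let $\mathcal X$ be the set of values of the ordinary features. A *problem* consists of a set $\mathcal W$ of *states*, an observation law $K_w$ for each state, a set $\mathcal A$ of actions, and a loss $L:\mathcal A\times\mathcal W\to[0,1]$. A *class* is a nonempty set $\mathcal C$ of *concepts* $c:\mathcal X\to\mathcal W$.

The learner knows the problem and the class. It receives $n$ independent pairs $(X_i,O_i)$, where $X_i\sim D$ and $O_i\sim K_{c(X_i)}$. Given a new $X\sim D$, it chooses an action $\hat a$, possibly at random. The minimax risk is

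$$R_n:=\inf_{\text{learners}}\ \sup_{c\in\mathcal C,\ D}\ \mathbb E\,L(\hat a,c(X)).$$

It is nonincreasing in $n$. To avoid measurability questions, $D$ ranges over countably supported distributions. Our upper bounds hold verbatim for any $D$ under which the learner is measurable.

This formulation covers the following settings.

- **Deterministic WFL.** The state at $x$ is $(\boldsymbol g(x),f(\boldsymbol g(x),x))$, with $\boldsymbol g\in\mathcal G$ and $f\in\mathcal F$. The law $K_w$ generates the observed WFs and label. The loss is the label loss plus $\lambda$ times the feature losses, rescaled to $[0,1]$.
- **Unknown mechanisms.** Noise levels and missingness probabilities can be part of the state. The class specifies how they may depend on $x$.
- **Random WFs and labels.** The state can contain their conditional law (Section 4.4).

Write $\mathrm{TV}$ for total variation distance. Fix a pseudometric $\rho$ on $\mathcal W$ such that

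$$\mathrm{TV}(K_w,K_{w'})\le\rho(w,w'),\qquad |L(a,w)-L(a,w')|\le\rho(w,w')\quad\text{for all }a.$$

The problem is *totally bounded* if $\mathcal W$ has a finite $\eta$-net for every $\eta>0$. Finite problems are totally bounded, and for them we use the discrete metric. Bounded continuous WFs with squared loss also qualify when they are observed with additive noise that has a density, or through a uniformly random cut point. So does any finite combination of such WFs with discrete WFs.

### 3.2. The Confusion Dimension

For a finitely supported distribution $\pi$ on $\mathcal W$, write $K\pi:=\sum_w\pi(w)K_w$ and $L(a,\pi):=\sum_w\pi(w)L(a,w)$.

**Definition 3.1.** Let $\delta\ge0$. A *$\delta$-confusion* consists of finitely supported distributions $\pi_1,\dots,\pi_r$ on $\mathcal W$ and a probability vector $(\alpha_1,\dots,\alpha_r)$, such that $\mathrm{TV}(K\pi_j,K\pi_l)\le\delta$ for all $j,l$. Its *value* is

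$$\inf_{a\in\mathcal A}\sum_j\alpha_jL(a,\pi_j).$$

A sequence $x_1,\dots,x_d$, with repetitions allowed, *$\delta$-shatters* the confusion if, for every $j$ and every $(w_1,\dots,w_d)\in(\operatorname{supp}\pi_j)^d$, some $c\in\mathcal C$ satisfies $\rho(c(x_i),w_i)\le\delta$ for all $i$.

The same sequence must serve every $j$, but patterns that mix different supports are not required.

**Definition 3.2.** The *confusion dimension* $\dim_\delta(t)$ is the supremum of the lengths of sequences that $\delta$-shatter some $\delta$-confusion of value greater than $t$. It is $0$ if there is no such sequence. The *confusion value* of the class is

$$V:=\inf\{t:\ \dim_\delta(t)<\infty\text{ for some }\delta>0\}.$$

The case $r=1$ expresses ordinary shattering. The case where every $\pi_j$ is a point mass expresses non-identifiability, and one repeated point witnesses it.

## 4. Theoretical analysis

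### 4.1. Construction of Analytical Tools

The class of state functions may have infinite VC dimension, so we cannot estimate $c$ or apply uniform convergence to $\mathcal C$. The first lemma extracts a weaker ability from limited shattering: one can name a symbol that will rarely occur next. Its proof is in Appendix A.1.

**Lemma 4.1.** *Let $\Sigma$ be finite, and let $\mathcal V\subseteq\Sigma^k$ and $B\subseteq\Sigma$ be nonempty. Call $T\subseteq[k]$ free if $B^T\subseteq\mathcal V|_T$, and let $s$ be the number of free sets. There are functions $e_i:\Sigma^{i-1}\to B$ such that every $v\in\mathcal V$ satisfies $v_i=e_i(v_{<i})$ for at most $2|B|\log s$ indices $i$.*

The second lemma is the main step. Its proof is in Appendix A.2.

**Lemma 4.2.** *There is an absolute constant $c_0$ with the following property. Consider a totally bounded problem, let $\delta\in(0,1)$, and let $M$ be the size of a $(\delta/7)$-net of $\mathcal W$. Suppose that $d:=\dim_\delta(t)<\infty$ and*

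$$m\ge(d+1)(2^M/\delta)^{c_0M}.\tag{4.1}$$

*For every $x_1,\dots,x_m$, there is a randomized rule that chooses each action $\hat a_l$ from the independent observations at the other $m-1$ positions and satisfies*

$$\frac1m\sum_{l=1}^m\mathbb E\,L(\hat a_l,c(x_l))\le t+\delta\qquad\text{for all }c\in\mathcal C.$$

By minimax duality, it suffices to bound the Bayes risk under an arbitrary prior. Revealing the states at a few positions splits the posterior into components. These components predict almost the same observation at a new position, so they form a confusion there. If that confusion often had a large value, independent draws from the posterior would contradict Lemma 4.1.

### 4.2. Analysis of the Limiting Risk

The following is our main result. Its proof is in Appendix A.3.

**Theorem 4.3.** *(a) In any problem, if $\delta\ge0$ and $\dim_\delta(t)\ge d\ge1$, then for all $n\ge1$,*

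$$R_n\ge t-4(n+1)\delta-n^2/d.$$

*(b) In a totally bounded problem, if $\delta\in(0,1)$ and $\dim_\delta(t)=d<\infty$, then $R_n\le t+\delta$ whenever $m=n+1$ satisfies (4.1).*

*(c) Consequently, for every totally bounded problem and every class,*

$$\lim_{n\to\infty}R_n=V.$$

In particular, a uniformly consistent learner exists if and only if, for every $t>0$, the dimension $\dim_\delta(t)$ is finite for some $\delta>0$. When this fails, the theorem identifies the error that no amount of data removes.

Some compactness is unavoidable in a criterion based on shattered cubes. With infinitely many exactly observed labels, there are unlearnable classes of Natarajan dimension one (Brukhim et al., 2022).

### 4.3. Analysis of Finite Problems

When $\mathcal W$ is finite, the scale $\delta$ can be removed. For a nonempty family $\mathcal S$ of nonempty subsets of $\mathcal W$, let $\mathrm{val}(\mathcal S)$ be the supremum of the values of $0$-confusions each of whose supports lies in a member of $\mathcal S$. Call $\mathcal S$ *unbounded* if, for every $d$, there is one sequence of length $d$ on which $\mathcal C$ realizes all of $A^d$ for every $A\in\mathcal S$.

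**Theorem 4.4.** *Let $|\mathcal W|=M<\infty$. There are constants $C,\gamma>0$, depending on the problem but not on the class, such that the following hold.*

*(a) $V=\max\{\mathrm{val}(\mathcal S):\mathcal S\text{ is unbounded}\}$, and $d:=\dim_0(V)$ is finite.*

*(b) For all $n\ge1$,*

$$V\le R_n\le V+C\Big(\frac{d+1}{n}\Big)^{1/(c_0M)}.$$

*If $d\ge1$, then also $R_n\ge V+\gamma-n^2/d$.*

*(c) Suppose that $L(a,w)=\mathbb 1[a\ne y(w)]$ for a label map $y:\mathcal W\to\mathcal A$. Then either $R_n\ge1/2$ for all $n$, or $R_n\le C(d+1)^2(\log n)/n$ for all $n\ge2$.*

The proof is in Appendix A.4. A finite problem therefore admits only finitely many limiting risks, whatever the class. The sample size needed to come within a small fixed distance of the limit lies between order $\sqrt d$ and order $d+1$. Section 5 shows that both ends occur, and that the exponent in (b) has the right order in $M$.

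### 4.4. Analysis for Arbitrary Data Distributions

We now drop the assumption that the WFs and the label are functions of $X$. Let $Z$ collect their exact values and any hidden part of the observation mechanism, such as an informative missingness mask. The law of $(X,Z)$ is arbitrary, and the learner sees $(X_i,O_i)$ with $O_i\sim Q_{Z_i}$.

We assume that $Z$ and the actions lie in compact metric spaces, that observations lie in a Polish space, and that $z\mapsto Q_z$ is weakly continuous. This includes continuous WFs that are either missing or observed exactly. Let $\ell(a,z)\in[0,1]$ be continuous, and let $\mathcal H\subseteq\mathcal A^{\mathcal X}$ be nonempty. In WFL, $\mathcal H$ consists of the maps $x\mapsto(\boldsymbol g(x),f(\boldsymbol g(x),x))$. Define

$$E_n:=\inf_{\text{learners}}\ \sup_{\text{laws of }(X,Z)}\Big\{\mathbb E\,\ell(\hat a,Z)-\inf_{h\in\mathcal H}\mathbb E\,\ell(h(X),Z)\Big\}.$$

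We say that $\mathcal H$ *jointly shatters* nonempty finite sets $S_1,\dots,S_r\subseteq\mathcal A$ if, for all $d$ and $\delta>0$, there is one sequence of length $d$ on which $\mathcal H$ realizes every pattern in $S_1^d\cup\dots\cup S_r^d$ to within $\delta$ in each coordinate. Write $QP$ for the observation law when $Z\sim P$.

**Theorem 4.5.** *Under these assumptions,*

$$\lim_{n\to\infty}E_n=\sup\ \min_{a\in\mathcal A}\ \sum_{j=1}^r\alpha_j\,\mathbb E_{Z\sim P_j}\Big[\ell(a,Z)-\min_{b\in S_j}\ell(b,Z)\Big].\tag{4.2}$$

*The supremum is over $r\ge1$, probability vectors $\alpha$, laws satisfying $QP_1=\dots=QP_r$, and sets $S_1,\dots,S_r$ jointly shattered by $\mathcal H$.*

The observation mechanism enters (4.2) only through the equalities $QP_j=QP_l$. The model classes enter only through the sets $S_j$.

**Corollary 4.6.** *If $P\mapsto QP$ is injective, then $\lim E_n$ is the same as when $Z$ is observed exactly. Suppose also that actions and values of $Z$ range over the same space, and that $\ell(a,z)=0$ exactly when $a=z$. Then $E_n\to0$ if and only if $\mathcal H$ shatters no two-point set in the above sense.*

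Both proofs are in Appendix A.5. The condition on $\ell$ holds for the WFL objective with 0-1 and squared losses and $\lambda>0$.

## 5. Examples

### 5.1. Two WFs That Are Never Observed Together

Let $\mathcal W=\{0,1\}^2$. The observation is $(I,w_I)$ for a uniform $I\in\{1,2\}$, and the task is to predict $w_1\oplus w_2$ under 0-1 loss. For nonempty binary classes $\mathcal G_0,\mathcal G_1$, let

$$\mathcal C=\{(g,g):g\in\mathcal G_0\}\cup\{(g,1-g):g\in\mathcal G_1\}.$$

Every concept has constant parity. Hence a support shattered at length at least two lies in $\{00,11\}$ or in $\{01,10\}$. Distributions on these two sets have the same observation law only when both are uniform.

Theorem 4.4 now gives $V=1/2$ if arbitrarily large sets are shattered by both $\mathcal G_0$ and $\mathcal G_1$, and $R_n=O(\log n/n)$ otherwise. The second case can occur when both classes have infinite VC dimension. For example, on $\mathbb N^2$, take the functions supported in a single row and those supported in a single column. The parity is then learnable although neither WF is.

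This example also attains both dependences on $d$.

- Let $\mathcal G_0=\mathcal G_1$ consist of all functions on $d$ points. Among $O(\sqrt d)$ samples, with any prescribed constant probability, some point appears with both values of $I$. This reveals the parity.
- Let $\mathcal G_0=\mathcal G_1$ consist of the linear functions on $\mathbb F_2^d$, and draw $g$ and the parity uniformly. With probability at least $1-2^{n-d}$, a uniform sample is linearly independent, and its observations are then independent of the parity. Thus $R_n\ge(1-2^{n-d})/2$.

### 5.2. Arbitrarily Slow Polynomial Rates

Fix $r\ge2$. The states are $0$ and the pairs $(j,b)\in[r]\times\{0,1\}$, so $M=2r+1$. The observation is uniform on $\{0,1\}^r$, except that in state $(j,b)$ its $j$-th coordinate equals $b$. Action $a\in[r]$ has loss one in the states $(a,0)$ and $(a,1)$, and loss zero otherwise.

Let $\mathcal X$ be the disjoint union of the grids $[N]^r$. A concept selects one slice $\{x\in[N]^r:x_j=v\}$, assigns arbitrary states $(j,\cdot)$ on it, and assigns $0$ elsewhere.

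A confusion of positive value contains a state $(j,\cdot)$ for every $j$. A sequence that shatters it lies in a slice of every direction, so it is constant. If its length is at least two, all supports are singletons. This is impossible for a $0$-confusion, because distinct states have distinct observation laws. Hence $V=0$ and $d\le1$.

Now let $D$ be uniform on $[N]^r$ with $N=\lceil(2n^2)^{1/r}\rceil$, and draw $j$, $v$ and the bits uniformly. The training points are distinct with probability at least $1/2$. On that event the data are independent of $(j,v)$, and every action has expected loss $1/(rN)$. Therefore $R_n\ge1/(2rN)=\Omega(n^{-2/r})$.

### 5.3. The Role of Finite Precision

Let $\mathcal X=\mathbb N$, and let $\mathcal G$ consist of the constants $u\in[0,1]$. Let $\mathcal F$ contain one function, which maps $(u,x)$ to the $x$-th binary digit of $u$. The learner observes the label and $u$ plus standard Gaussian noise. The loss is the 0-1 label loss.

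Take $\rho=|u-u'|+\mathbb 1[y\ne y']$. The sequence $k+1,\dots,k+d$ shatters the uniform distribution on the states $(0,0)$ and $(0,1)$ at scale $2^{-k}$. Hence $R_n\ge1/2$ for all $n$, although $f$ is known and $u$ can be estimated at the parametric rate. Without finite precision, separate complexity bounds on $\mathcal F$ and $\mathcal G$ do not give uniform consistency.

## 6. Conclusion

The limiting minimax risk of WFL equals the confusion value of the model class. This value records which mixtures the observations cannot distinguish and which of them the class can realize on common inputs. It characterizes uniform consistency for discrete and continuous WFs in one statement, and it gives the remaining error when consistency is impossible.

## Impact Statement

This work is theoretical. It can help identify tasks for which collecting more weak observations cannot improve the worst-case guarantee.

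## References

- Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.
- Alon, N., Hanneke, S., Holzman, R., and Moran, S. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- Anthony, M. and Bartlett, P. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- Bartlett, P., Long, P., and Williamson, R. Fat-shattering and the learnability of real-valued functions. *JCSS*, 1996.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- Bressan, M., Brukhim, N., Cesa-Bianchi, N., Esposito, E., Mansour, Y., Moran, S., and Thiessen, M. Of dice and games: A theory of generalized boosting. *COLT*, 2025.
- Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. A characterization of multiclass learnability. *FOCS*, 2022.
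- Fan, K. Minimax theorems. *PNAS*, 1953.
- Haussler, D., Littlestone, N., and Warmuth, M. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- Hoffman, A. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- Hu, L. and Peale, C. Comparative learning: A sample complexity theory for two hypothesis classes. *ITCS*, 2023.
- Kerr, D. and Li, H. Independence in topological and C\*-dynamics. *Math. Ann.*, 2007.
- Liu, L. and Dietterich, T. Learnability of the superset label learning problem. *ICML*, 2014.
- Manski, C. Minimax-regret treatment choice with missing outcome data. *J. Econometrics*, 2007.
- Montanari, A. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- Natarajan, B. On learning sets and functions. *Machine Learning*, 1989.
- Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
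- Rustichini, A. Minimizing regret: The general case. *Games and Economic Behavior*, 1999.
- Sugiyama, K. and Uchida, M. A unified framework for generalization error analysis of learning with arbitrary discrete weak features. *ICML*, 2025a.
- Sugiyama, K. and Uchida, M. Unified analysis of continuous weak features learning with applications to learning from missing data. *ICML*, 2025b.
- Vapnik, V. and Vashist, A. A new learning paradigm: Learning using privileged information. *Neural Networks*, 2009.
- Wang, K., Ning, Q., and Roth, D. Learnability with indirect supervision signals. *NeurIPS*, 2020.

## A. Proofs for Main Body

### A.1. Proof of Lemma 4.1

For a prefix $p$ of length $i-1$, let $\mathcal V_p$ be the set of members of $\mathcal V$ that begin with $p$. Let $s(p)$ count the subsets of $\{i,\dots,k\}$ that are free for $\mathcal V_p$. Extending a prefix never increases this count. Choose $e_i(p)$ to minimize $s(pb)$ over $b\in B$.

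Among the subsets of $\{i+1,\dots,k\}$, suppose that $n_1$ are free for every $\mathcal V_{pb}$ with $b\in B$, and that $n_2$ are free for some but not all of them. If $T$ is of the first kind, both $T$ and $T\cup\{i\}$ are free for $\mathcal V_p$. Hence $s(p)\ge2n_1+n_2$. Averaging over $b$ gives

$$\min_{b\in B}s(pb)\le n_1+\Big(1-\frac1{|B|}\Big)n_2\le\Big(1-\frac1{2|B|}\Big)s(p).$$

Along any $v\in\mathcal V$, the count starts at $s$ and ends at $1$. It shrinks by the above factor whenever $v_i=e_i(v_{<i})$, which proves the bound. $\square$

### A.2. Proof of Lemma 4.2

We have $t\ge0$, because a point mass at $c(x)$ is shattered by every repetition of $x$. Set

$$\eta=\delta/7,\qquad\Gamma=2\,(M^24^M/\eta^2)^M,\qquad\nu=\lceil(2\Gamma/\eta)^2\rceil,\qquad k=\nu(d+1).$$

For a large enough absolute $c_0$, condition (4.1) implies $m-k\ge kM/\eta^3$.

**Step 1: reduction to a prior.** Let $\mathcal N$ be an $\eta$-net of size $M$, and fix a map that rounds each state to a point of $\mathcal N$ within distance $\eta$.

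The functions $L(a,\cdot)$ are bounded and 1-Lipschitz on a totally bounded space. Hence a finite set $\mathcal A_0\subseteq\mathcal A$ approximates all of them uniformly to within $\eta$.

There is also a finite partition $\mathcal P$ of the observation space such that

$$\mathrm{TV}(K\pi,K\pi')\le\mathrm{TV}_{\mathcal P}(K\pi,K\pi')+\eta\quad\text{for all distributions }\pi,\pi'\text{ on }\mathcal N.\tag{A.1}$$

Here $\mathrm{TV}_{\mathcal P}$ compares the induced laws on the cells. To construct $\mathcal P$, take a finite $(\eta/2)$-net of the compact set of differences $K\pi-K\pi'$, and take the partition generated by the Hahn sets of its elements.

From now on, $O_l$ denotes the cell of the $l$-th observation, and actions are restricted to $\mathcal A_0$. The randomized rules form a compact convex polytope. For each concept, the average loss is affine in the rule. By the minimax theorem (Fan, 1953), it suffices to prove that every finitely supported prior on $\mathcal C$ satisfies

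$$\mathcal B:=\frac1m\sum_{l=1}^m\mathbb E\min_{a\in\mathcal A_0}\mathbb E[L(a,c(x_l))\mid O_{-l}]\le t+\delta.$$

**Step 2: hidden states say little about a new observation.** Relabel the positions by an independent uniform permutation $\sigma$. Let $W_i\in\mathcal N$ be the rounded state at position $i$. For $0\le s<m-k$, put $\mathcal I_s=(\sigma,O_{k+1},\dots,O_{k+s})$.

For $i\le k$, exchanging positions $i$ and $k+s+1$ gives the following equality of conditional mutual informations:

$$I(W_{<i};O_i\mid\mathcal I_s)=I(W_{<i};O_{k+s+1}\mid\mathcal I_s).$$

By the chain rule, the sum of the right side over $s$ is at most $k\log M$. Therefore some fixed $s$ satisfies, with $\mathcal I:=\mathcal I_s$,

$$\frac1k\sum_{i=1}^kI(W_{<i};O_i\mid\mathcal I)\le\frac{k\log M}{m-k}\le\eta^3.\tag{A.2}$$

Let $\beta_i:=\min_{a\in\mathcal A_0}\mathbb E[L(a,c(x_i))\mid\mathcal I]$. Position $i$ is uniform among the original positions, and $\mathcal I$ does not include $O_i$. Hence $\mathcal B\le\mathbb E\beta_i$ for every $i\le k$.

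**Step 3: extracting a confusion.** Condition on $\mathcal I$ and fix $i\le k$. Let $q$ be the law of $O_i$. For each possible history $z$ of $W_{<i}$, let $\pi_z$ and $q_z$ be the laws of $W_i$ and $O_i$ given $z$. Observations are independent given the concept, so $\mathrm{TV}_{\mathcal P}(q_z,K\pi_z)\le\eta$.

Call $z$ *typical* if $\mathrm{TV}(q_z,q)\le\eta$, and let $u_i$ be the conditional probability of an atypical history. By (A.2) and the inequalities of Pinsker and Markov,

$$\frac1k\sum_{i=1}^k\mathbb Eu_i\le\eta.\tag{A.3}$$

Let $A_z:=\{w:\pi_z(w)\ge\eta/M\}$, and let $\pi'_z$ be $\pi_z$ conditioned on $A_z$. Then $\mathrm{TV}(\pi_z,\pi'_z)\le\eta$.

For $A\subseteq\mathcal N$, let $\alpha(A)$ be the probability that $z$ is typical and $A_z=A$. Call $A$ *frequent* if $\alpha(A)\ge\eta2^{-M}$. For frequent $A$, let $\pi_A$ be the conditional average of $\pi'_z$ over this event. Its support is $A$, and $\mathrm{TV}_{\mathcal P}(K\pi_A,q)\le3\eta$. By (A.1), any two frequent sets satisfy

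$$\mathrm{TV}(K\pi_A,K\pi_{A'})\le7\eta=\delta.$$

If no set is frequent, then $u_i+\eta\ge1\ge\beta_i$. Otherwise, let $\bar\pi$ be the mixture of the frequent $\pi_A$ with weights proportional to $\alpha(A)$. The discarded histories have probability at most $u_i+\eta$. Hence $\bar\pi$ is within total variation $u_i+2\eta$ of the law of $W_i$.

Call $i$ *bad* if $\bar\pi$ is defined and $\inf_aL(a,\bar\pi)>t$. Rounding the states and restricting the actions cost $\eta$ each. Thus in all cases

$$\beta_i\le t+u_i+4\eta+\mathbb 1[i\text{ is bad}].\tag{A.4}$$

By Carathéodory's theorem, $\bar\pi$ is a mixture of at most $M$ of the $\pi_A$. So to each bad $i$ we can assign a tuple $(A_1,\dots,A_M)$ of frequent sets, with repetitions allowed, that are the supports of a $\delta$-confusion of value greater than $t$.

**Step 4: few positions are bad.** Keep $\mathcal I$ fixed, so that the bad positions and their tuples are deterministic. Fix one tuple $(A_1,\dots,A_M)$ that is assigned to some bad position.

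Apply Lemma 4.1 with $\Sigma=\mathcal N^M$ and $B=A_1\times\dots\times A_M$. Let $\mathcal V$ consist of the rounded state sequences of all $M$-tuples of concepts on positions $1,\dots,k$. If $T$ is free, then for each $j$ every pattern in $A_j^T$ is the rounded restriction of a concept. The points indexed by $T$ therefore $\delta$-shatter a $\delta$-confusion of value greater than $t$, and $|T|\le d$. Hence there are at most $(e\nu)^{d+1}$ free sets.

Draw $M$ independent copies $W^1,\dots,W^M$ of $(W_1,\dots,W_k)$ from its conditional law given $\mathcal I$. Together they form a random $v\in\mathcal V$.

Let $i$ be a bad position with the fixed tuple. With probability at least $(\eta2^{-M})^M$, the history of copy $j$ has $A_z=A_j$ for every $j$. Given such histories, every element of $B$ occurs at position $i$ with probability at least $(\eta/M)^M$. In particular,

$$\Pr[v_i=e_i(v_{<i})\mid\mathcal I]\ge\big(\eta^2/(M2^M)\big)^M.$$

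By Lemma 4.1, the number of such coincidences never exceeds $2M^M(d+1)\log(e\nu)$. Take expectations and sum over the at most $2^{M^2}$ tuples. The number of bad positions is at most $\Gamma(d+1)\log(e\nu)$. Their fraction among the $k$ positions is at most

$$\Gamma\log(e\nu)/\nu\le2\Gamma/\sqrt\nu\le\eta.$$

Averaging (A.4) over $i$ and $\mathcal I$, and using (A.3), gives $\mathcal B\le t+6\eta\le t+\delta$. $\square$

### A.3. Proof of Theorem 4.3

**(a)** Let $x_1,\dots,x_d$ $\delta$-shatter a $\delta$-confusion of value greater than $t$. Draw $J\sim\alpha$.

Suppose first that the points are distinct. Draw $W_1,\dots,W_d$ independently from $\pi_J$, and let $c$ realize this pattern to within $\delta$. Let $D$ be uniform on the points. The $n$ training points and the test point are all distinct except with probability at most $n^2/d$. Condition on such points.

Replace the observation law at each training point by that of its drawn state. This changes the joint law by at most $n\delta$ in total variation. Given $J$, the new observations are independent with law $K\pi_J$, and they are independent of the test point's drawn state. Replacing $K\pi_J$ by $K\pi_1$ costs another $n\delta$.

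The learner's action is now independent of $J$ and of the drawn test state, so its expected loss against that state exceeds $t$. Passing to the actual test state costs at most $\delta$. Hence $R_n\ge t-(2n+1)\delta-n^2/d$.

Suppose instead that some point $x$ occurs twice. Then every support has diameter at most $2\delta$. For each $j$, choose $c_j$ with $c_j(x)$ within $3\delta$ of every state in $\operatorname{supp}\pi_j$. Take $c=c_J$ and let $D$ be the point mass at $x$. Each observation law is within $4\delta$ of $K\pi_1$, and $L(a,c_j(x))\ge L(a,\pi_j)-3\delta$. Hence $R_n\ge t-4n\delta-3\delta$.

**(b)** Insert the test point into the training sequence at a uniformly random position, and apply the rule of Lemma 4.2 at that position. The resulting sequence is i.i.d. and independent of the position. The expected loss is therefore at most $t+\delta$.

**(c)** If $t<V$, then $\dim_\delta(t)=\infty$ for all $\delta>0$, and (a) gives $R_n\ge t$ for every $n$. If $t>V$, monotonicity in $t$ and $\delta$ shows that $\dim_\delta(t)$ is finite for all small $\delta$. Then (b) gives $\lim R_n\le t$. $\square$

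### A.4. Proof of Theorem 4.4

**Removing the scale.** We claim that some $\kappa\ge1$, depending only on the problem, satisfies

$$\dim_\delta(t+\kappa\delta)\le\dim_0(t)\qquad\text{for all }t\text{ and }0<\delta<1/\kappa.\tag{A.5}$$

For $\delta<1$, shattering is exact. Given a $\delta$-confusion, discard components of weight zero and merge components with equal supports. This preserves the value and the pairwise bound $\delta$. Only finitely many lists of supports $(A_1,\dots,A_r)$ can result.

For each list, consider the polytope of tuples $(\pi_j)$ with $\operatorname{supp}\pi_j\subseteq A_j$, and the linear map $(\pi_j)\mapsto(K\pi_j-K\pi_1)_j$. Its range is finite-dimensional. If it has no zero on the polytope, the list cannot occur for small $\delta$.

Otherwise we use Hoffman's (1952) bound: the distance to the solution set of a feasible finite linear system is at most a constant times the violation. It gives an exact solution within total variation $\kappa\delta$ in each component. The supports do not grow, and the value drops by at most $\kappa\delta$. This proves (A.5).

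**(a) and (b).** Let $V_0$ be the maximum in (a). Theorem 4.3(a), with $\delta=0$, gives $R_n\ge V_0$. There are finitely many families, and none with $\mathrm{val}(\mathcal S)>V_0$ is unbounded. Hence $d=\dim_0(V_0)$ is finite.

By (A.5) and Theorem 4.3(b), $R_n\le V_0+(\kappa+1)\delta$ whenever $n\ge(d+1)(2^M/\delta)^{c_0M}$. Thus $V=V_0$, and solving for $\delta$ gives the upper bound in (b).

Let $2\gamma$ be the smallest gap between distinct numbers $\mathrm{val}(\mathcal S)$, or $1$ if they all coincide. If $d\ge1$, some family with $\mathrm{val}(\mathcal S)\ge V+2\gamma$ is realized on a sequence of length $d$. Hence $\dim_0(V+\gamma)\ge d$, and Theorem 4.3(a) gives the last bound in (b).

**(c)** A $0$-confusion of positive value has either a support containing two labels, or two single-label components with different labels. Weighting those two states or components equally gives a confusion of value $1/2$. So $V>0$ implies $V\ge1/2$.

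Suppose that $V=0$. By (A.5) and Lemma 4.2, for some $m_0=O(d+1)$, every sequence of length $m_0$ has a leave-one-out rule with error at most $1/10$. In particular, some learner has error at most $1/10$ from $m_0$ samples.

Let $\mathcal H=\{y\circ c:c\in\mathcal C\}$, and suppose that $\mathcal H$ Natarajan-shatters $s$ points. Take $D$ uniform on them and choose one of the $2^s$ patterns uniformly. A sample of size $m_0$ carries at most $m_0\log M$ nats about the pattern. Error $1/10$ requires $\Omega(s)$ nats, by Fano's inequality applied coordinatewise. Hence the Natarajan dimension $s$ of $\mathcal H$ is $O(d+1)$. It follows that $\mathcal H$ induces at most $(nM^2)^s$ labelings of $n$ points (Natarajan, 1989).

Call two labelings of the training points *far* if they differ in at least $bm_0$ positions. For each far pair, choose $b$ disjoint blocks of $m_0$ such positions, and run the leave-one-out rule in each block. A block votes for a labeling if that labeling matches more than half of the predictions. A labeling *wins* if more than half of the blocks vote for it.

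Suppose that one of the two labelings is the true one. By Markov's inequality, each block votes for it with probability at least $4/5$, and the blocks are independent given the points. By Hoeffding's inequality and a union bound, some $b=O((d+1)\log n)$ makes the true labeling win all its comparisons with probability at least $1-1/n$.

Output any $h\in\mathcal H$ whose labeling wins all its comparisons, or an arbitrary $h$ if there is none. On the above event, $h$ makes fewer than $bm_0$ training errors. The relative VC inequality (Anthony & Bartlett, 1999, Chapter 5) gives, with probability at least $1-1/n$ and for all $h\in\mathcal H$,

$$\mathrm{err}(h)\le2\,\widehat{\mathrm{err}}(h)+O\big((s+1)\log(nM)/n\big).$$

This proves (c). $\square$

### A.5. Proofs of Theorem 4.5 and Corollary 4.6

Write $\ell(a,P)=\mathbb E_P\ell(a,Z)$. Take as states the pairs $(b,P)$ of an action and a law of $Z$, with

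$$K_{(b,P)}=QP,\qquad L(a,(b,P))=\tfrac12\big(1+\ell(a,P)-\ell(b,P)\big).$$

Let $\mathcal C$ consist of all maps $x\mapsto(h(x),P_x)$, with $h\in\mathcal H$ and arbitrary laws $P_x$. Then $E_n=2R_n-1$. Let $\rho$ be the maximum of three distances: total variation between the observation laws, the supremum distance between the losses, and the distance between the actions $b$.

Let $U$ be the right side of (4.2), and put

$$\mathrm{reg}(a;S,P):=\mathbb E_P\Big[\ell(a,Z)-\min_{b\in S}\ell(b,Z)\Big].$$

**Lower bound.** Take admissible $(\alpha_j,S_j,P_j)_j$. Let $B_j(z)$ minimize $\ell(\cdot,z)$ over $S_j$, with ties broken in a fixed order. Let $\pi_j$ give mass $P_j(B_j=b)$ to the state $(b,P_j(\cdot\mid B_j=b))$. Then

$$K\pi_j=QP_j,\qquad2L(a,\pi_j)-1=\mathrm{reg}(a;S_j,P_j).$$

This $0$-confusion is shattered at every length and every positive scale. Indeed, $\mathcal H$ approximates the action coordinates, $\ell$ is uniformly continuous, and the laws $P_x$ can be chosen freely. Repeated points cause no conflict: at small scales they occur only if every $S_j$ is a singleton, and then all patterns are constant. Theorem 4.3(a) gives $E_n\ge U$.

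**Upper bound.** Choose continuous $[0,1]$-valued functions $\varphi_1,\varphi_2,\dots$ on the observation space whose integrals determine probability measures. For each $k$, replace the observation $O$ by $k$ conditionally independent bits with means $\varphi_1(O),\dots,\varphi_k(O)$. The corresponding pseudometric is continuous on the compact space of states. Hence the coarsened problem is totally bounded, and its minimax risk is at least $R_n$.

Fix $u<\lim E_n$. By Theorem 4.3(c), the $k$-th coarsened problem has a $(1/k)$-confusion of value greater than $(1+u)/2$ that is $(1/k)$-shattered at length $k$.

For its $j$-th component, let $S_j$ be the set of action coordinates in the support, and let $P_j$ be the average of the law coordinates. Then $2L(a,\pi_j)-1\le\mathrm{reg}(a;S_j,P_j)$. Let $\Lambda_k$ give mass $\alpha_j$ to $(S_j,P_j)$. Thus $\int\mathrm{reg}(a;\cdot)\,d\Lambda_k\ge u$ for every $a$.

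The pairs $(S,P)$ with $S$ nonempty and compact form a compact space under the Hausdorff and weak topologies, and $\mathrm{reg}$ is jointly continuous. Along a subsequence, $\Lambda_k$ converges weakly to some $\Lambda$ with $\int\mathrm{reg}(a;\cdot)\,d\Lambda\ge u$ for every $a$.

Any finitely many points of $\operatorname{supp}\Lambda$ are simultaneously approximated by atoms of $\Lambda_k$ for all large $k$ in the subsequence. This has two consequences. First, their observation laws $QP$ agree on every $\varphi_i$, so they are equal. Second, any nonempty finite subsets of their sets $S$ are jointly shattered by $\mathcal H$.

By uniform continuity, we can replace $\Lambda$ by a finitely supported measure on its support, and each $S$ by a finite subset, while changing the integral arbitrarily little for all $a$. Hence $U\ge u$, which proves (4.2). $\square$

**The corollary.** If $P\mapsto QP$ is injective, all the $P_j$ in (4.2) coincide. The formula reduces to $\sup_{S,P}\min_a\mathrm{reg}(a;S,P)$ over single shattered sets $S$, which does not involve $Q$.

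Now impose the condition on $\ell$. A singleton $\{b\}$ contributes at most zero, with equality when $P$ is the point mass at $b$. Any larger shattered set contains a shattered pair. For such a pair $S$, the uniform law $P$ on $S$ contributes $\min_a\ell(a,P)$, which is positive by compactness. $\square$

## B. Limitation

The learner is defined by a minimax problem. It is not claimed to be computationally efficient, and its output need not have the form $f\circ\boldsymbol g$. The constant in (4.1) grows quickly with the covering number, so for continuous WFs we obtain the exact limit but not a sharp rate. The guarantees concern the worst case over distributions.

Deterministic WFL with real values observed to infinite precision is not totally bounded, and Theorem 4.3(c) does not cover it. Theorem 4.5 does cover such observations when the data distribution is arbitrary.
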